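# Stability of Linear Programs in Which Only Some of the Data Are Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an arbitrary prescribed set of entries in the data of a solvable, finite-dimensional linear program is perturbed independently, the other entries being exact. We give a necessary and sufficient condition for the problem to remain solvable under all small perturbations of this kind, with every primal and dual solution within a constant multiple of the perturbation size from the original solution sets. These sets may be unbounded, and for rational data the condition can be tested in polynomial time. When every entry is uncertain it reduces to Robinson's boundedness condition. We also characterize stability of the primal solution set alone, and show that deciding stability becomes coNP-hard if the perturbations may be linked by linear equations.

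---

The subject of this paper is the dual pair

$$\min\ \langle c,x\rangle\quad\text{subject to}\quad Ax-b\in Q^*,\ \ x\in P,\tag{P}$$

$$\max\ \langle u,b\rangle\quad\text{subject to}\quad c-A^Tu\in P^*,\ \ u\in Q.\tag{D}$$

Here $P\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ are nonempty polyhedral convex cones, and $P^*$, $Q^*$ are their dual cones. We write $S_P$, $S_D$ for the solution sets and $v$ for the optimal value. Replacing the data by $A',b',c'$ gives problems (P′) and (D′), and the size of this perturbation is

$$\varepsilon'=\max\{\|A'-A\|,\ \|b'-b\|,\ \|c'-c\|\},$$

in the Euclidean and induced norms. We call the pair *stable* for a family of perturbations if there are $\varepsilon_0>0$ and $\gamma$ such that, for every member of the family with $\varepsilon'<\varepsilon_0$, the problems (P′) and (D′) are solvable and all their solutions satisfy

$$d\big((x',u'),\,S_P\times S_D\big)\le\gamma\varepsilon'.\tag{1}$$

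Robinson [12], extending work of Williams [15], proved that the pair is stable for the family of all perturbations exactly when $S_P$ and $S_D$ are nonempty and bounded. Many models fail this test. Ordóñez and Freund [9] found about seven in ten of the NETLIB problems to be ill-posed before preprocessing. But the data of such models include many exact entries, such as zeros and the coefficients of conservation laws. When a solution set is unbounded, Robinson's theorem does not say whether errors in the remaining entries are harmful.

We answer that question for every choice of the uncertain entries. So as to retain general polyhedral cones, we allow blocks as well as single entries. Let

$$P=P_1\times\dots\times P_s,\qquad Q=Q_1\times\dots\times Q_r,$$

and partition the variables and the data accordingly. Give $A_{ij}$ the position $(i,j)$, $b_i$ the position $(i,0)$, and $c_j$ the position $(0,j)$. A *pattern* $\Pi$ is any set of positions. A perturbation is *admissible* if it changes only blocks whose positions lie in $\Pi$. Ordinary linear programs, with equations, inequalities and free or signed variables, correspond to one-dimensional blocks. Robinson's setting is $r=s=1$ with all three positions in $\Pi$.

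To state the condition, suppose (P) is solvable and fix finite sets of nonzero generators for the cones. Then $S_P$ is the solution set of

$$\langle p,x\rangle\ge0\qquad(p\text{ a generator of }P^*),\tag{2a}$$

$$\langle q,(Ax-b)_i\rangle\ge0\qquad(q\text{ a generator of }Q_i,\ 1\le i\le r),\tag{2b}$$

$$-\langle c,x\rangle\ge-v.\tag{2c}$$

Write these inequalities as $\langle a_k,x\rangle\ge\beta_k$. Let $J_k$ index the blocks of variables whose coefficients in the $k$th inequality are uncertain. Thus $J_k$ is empty for (2a), is $\{j\ge1:(i,j)\in\Pi\}$ for (2b), and is $\{j\ge1:(0,j)\in\Pi\}$ for (2c). Let $|x|_k$ be the norm of $(x_j)_{j\in J_k}$.

The recession cone of $S_P$ is

$$R_P=\{y\in P: Ay\in Q^*,\ \langle c,y\rangle\le0\},$$

and $\langle c,y\rangle=0$ on this cone. We call the $k$th inequality *firm* if

$$y\in R_P,\quad\langle a_k,y\rangle=0\quad\Longrightarrow\quad|y|_k=0.$$

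For an inequality that is tight somewhere on $S_P$, this says that its uncertain coefficients multiply only variables that are bounded on the face where it is tight.

We say that $S_P$ is **firmly described** if (2c) is firm and the firm inequalities alone have solution set $S_P$. Problem (D) has the form (P), with data $(-A^T,-c,-b)$, the cones interchanged and the pattern transposed. The same definitions therefore apply to $S_D$ and its recession cone $R_D$.

Our main result is that stability holds exactly when both solution sets are nonempty and firmly described. For example, consider

$$\min\ \alpha_3x_2\quad\text{subject to}\quad\alpha_1x_1+\alpha_2x_2\ge0,\quad-x_2\ge-1,\quad x\ge0,$$

where only the $\alpha_i$ are uncertain and their nominal values are zero. Here $S_P=\mathbb R_+\times[0,1]$ and $S_D=\mathbb R_+\times\{0\}$. Both objective inequalities are firm, and the inequalities that are not firm can be deleted, so the pair is stable. Yet for $\alpha=(t^2,-t,-t)$ with $t>0$, every primal solution has $x_1\ge1/t$. A stable problem can thus have perturbed solutions that all escape to infinity, and (1) cannot be proved in the usual way, by first bounding those solutions.

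## 1. Principal Results

We begin with three lemmas. The Farkas lemma, the duality theorem and the standard facts on faces of polyhedra are used as in Schrijver [13, Chapters 7 and 8].

The first lemma is a variant of Hoffman's error bound [5] in which the permitted residual may grow with the point. The proof adapts the familiar projection argument for that bound.

**Lemma 1.** *Let $F$ be the nonempty solution set of a finite system $\langle a_k,x\rangle\ge\beta_k$, and let $R$ be its recession cone. Suppose that, for each $k$, $|y|_k=0$ whenever $y\in R$ and $\langle a_k,y\rangle=0$. Then there is $\theta>0$ such that for $0\le\varepsilon\le1/\theta$ and $\delta\ge0$:*

*(i) if $\langle a_k,x\rangle\ge\beta_k-\delta-\varepsilon|x|_k$ for all $k$, then $d(x,F)\le\theta(\delta+\varepsilon)$;*

*(ii) if $\langle a_k,y\rangle\ge-\varepsilon|y|_k$ for all $k$, then $y\in R$.*

*Proof.* The face of $F$ on which the $k$th inequality is tight, if nonempty, is the sum of a polytope and the cone $\{y\in R:\langle a_k,y\rangle=0\}$. Hence there is $\mu$ such that $|x|_k\le\mu$ on that face, for every $k$. Choose $h\ge1$ so that $\sum\lambda_k\le h\|\sum\lambda_ka_k\|$ for all nonnegative combinations of linearly independent vectors $a_k$.

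Let $x$ be as in (i), let $\bar x$ be its projection on $F$, and put $\rho=\|x-\bar x\|$. By the optimality condition for the projection and Carathéodory's theorem, $\bar x-x=\sum\lambda_ka_k$, where $\lambda_k\ge0$ and the $a_k$ occurring are linearly independent and belong to inequalities tight at $\bar x$. For these indices $|x|_k\le\mu+\rho$. Therefore

$$\rho^2=\sum\lambda_k\big(\beta_k-\langle a_k,x\rangle\big)\le h\rho\,\big(\delta+\varepsilon\mu+\varepsilon\rho\big).$$

If $h\varepsilon\le1/2$, it follows that $\rho\le2h(\delta+\mu\varepsilon)$. This proves (i) with $\theta=2h\max\{1,\mu\}$.

The same computation applies to the homogeneous system defining $R$, with $\delta=\mu=0$. It then gives $\rho=0$, which is (ii). ∎

The second lemma shows what a firm description of one solution set yields by itself.

**Lemma 2.** *Suppose that $S_P$ is nonempty and firmly described. There are $\varepsilon_1>0$ and $\theta$ such that, for every admissible perturbation with $\varepsilon'\le\varepsilon_1$:*

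*(i) (D′) is feasible;*

*(ii) if $x'$ is feasible for (P′), $\delta\ge0$ and $\langle c',x'\rangle\le v+\delta$, then $d(x',S_P)\le\theta(\varepsilon'+\delta)$;*

*(iii) every feasible point $x'$ of (P′) satisfies $\langle c',x'\rangle\ge v-\theta\varepsilon'$.*

*Proof.* Scale the generators to unit length. The firm inequalities have solution set $S_P$, and hence recession cone $R_P$, so Lemma 1 applies to them.

If (D′) is infeasible, the Farkas lemma gives $y\in P$ with $A'y\in Q^*$ and $\langle c',y\rangle<0$. Admissibility gives $\langle a_k,y\rangle\ge-\varepsilon'|y|_k$ for every $k$. For small $\varepsilon'$, Lemma 1(ii) then shows that $y\in R_P$, so $\langle c,y\rangle=0$. Since (2c) is firm, $y$ vanishes in every block in which $c'$ can differ from $c$. Thus $\langle c',y\rangle=0$, a contradiction. This proves (i).

A point $x'$ as in (ii) satisfies

$$\langle a_k,x'\rangle\ge\beta_k-(\delta+\varepsilon')-\varepsilon'|x'|_k$$

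for every $k$. So (ii) follows from Lemma 1(i).

For (iii) we may assume $\langle c',x'\rangle\le v$. By (ii), $x'=\bar x+e$ with $\bar x\in S_P$ and $\|e\|\le\theta\varepsilon'$. Then

$$\langle c',x'\rangle=v+\langle c'-c,\bar x\rangle+\langle c',e\rangle.$$

Because (2c) is firm, the blocks of $\bar x$ having uncertain costs are bounded on $S_P$. The last two terms are therefore $O(\varepsilon')$, uniformly in $x'$. Enlarging $\theta$ gives (iii). ∎

The third lemma supplies the converse. It uses the device of absorbing a residual into a rank-one change of the matrix, which goes back to Oettli and Prager [8] and is related to the construction in [12, Theorem 2].

**Lemma 3.** *Suppose that $S_P$ is nonempty but not firmly described. Then there is $\eta>0$ such that, for some admissible perturbations of arbitrarily small size, (P′) either has no solution or has a solution at distance at least $\eta$ from $S_P$.*

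*Proof.* If (2c) is not firm, there are $y\in R_P$ and $(0,j)\in\Pi$ with $y_j\ne0$. Replacing $c_j$ by $c_j-ty_j$ makes (P′) unbounded for every $t>0$.

We may thus assume that (2c) is firm and that the solution set $F$ of the firm inequalities is strictly larger than $S_P$. By the *face* of an inequality we mean the subset of $S_P$ on which it is tight.

We first find a nonempty face $\Phi$ of $S_P$ and a point $\tilde x\notin S_P$ with the following property:

$$\text{each inequality violated by }\tilde x\text{ has face }\Phi\text{ and is not firm.}\tag{3}$$

Suppose that $F$ contains a point $x^1$ outside the affine hull $\operatorname{aff}S_P$. Take $x^0$ in the relative interior of $S_P$, and put $\tilde x=x^0+t(x^1-x^0)$ with $t>0$ small. Then $\tilde x\in F\setminus S_P$. An inequality violated by $\tilde x$ is not firm and is tight at $x^0$, hence on all of $S_P$. So (3) holds with $\Phi=S_P$.

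Suppose instead that $F\subset\operatorname{aff}S_P$. Within its affine hull, a polyhedron is determined by one defining inequality for each facet. Since $F\ne S_P$, some facet $\Phi$ is not the face of any firm inequality. Choose $\tilde x\in\operatorname{aff}S_P\setminus S_P$ sufficiently close to a relative interior point of $\Phi$. An inequality violated by $\tilde x$ is tight at that point, and hence on $\Phi$. It is not tight on all of $S_P$, for then it would be tight at $\tilde x$. Its face is therefore $\Phi$, and (3) holds again.

The inequalities violated by $\tilde x$ are all of type (2b). Let $I$ be the set of row blocks to which they belong. For each violated inequality, the recession cone of $\Phi$ equals $\{y\in R_P:\langle a_k,y\rangle=0\}$.

Choose $y$ in this cone so that $y_j\ne0$ for every block $j$ that does not vanish identically on the cone. This is possible because a convex cone covered by finitely many subspaces lies in one of them. Since the violated inequalities are not firm, each $i\in I$ has an index $j(i)\ge1$ with

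$$(i,j(i))\in\Pi,\qquad y_{j(i)}\ne0.$$

Let $F_I$ be the feasible set obtained from (P) by deleting the row blocks in $I$. Given $x\in F_I$ and large $\lambda$, put $x^\lambda=x+\lambda y$. Form $A^\lambda$ from $A$ by adding, for each $i\in I$, the matrix

$$-\,(Ax-b)_i\,\big(x^\lambda_{j(i)}\big)^T\Big/\big\|x^\lambda_{j(i)}\big\|^2$$

to the block in position $(i,j(i))$. Leave $b$ and $c$ unchanged. This perturbation is admissible and has size $O(1/\lambda)$.

For $i\in I$ we have $(A^\lambda x^\lambda-b)_i=\lambda(Ay)_i\in Q_i^*$. The other constraints hold at $x^\lambda$ because $x\in F_I$ and $y\in R_P$. Thus $x^\lambda$ is feasible for the perturbed problem, with objective value $\langle c,x\rangle$. There are now two cases.

If some $x\in F_I$ has $\langle c,x\rangle<v$, apply the construction to that point. Any solution $x'$ of the perturbed problem has $\langle c,x'\rangle\le\langle c,x\rangle$, so

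$$d(x',S_P)\ge\big(v-\langle c,x\rangle\big)/\|c\|>0.$$

Otherwise $\langle c,x\rangle\ge v$ throughout $F_I$. Apply the construction to $\tilde x$, which belongs to $F_I$ and satisfies (2c). The perturbed feasible set is contained in $F_I$, so $\tilde x^\lambda$ is optimal. If the $k$th inequality is violated by $\tilde x$, then $a_k\ne0$ and $\langle a_k,y\rangle=0$. Consequently

$$d(\tilde x^\lambda,S_P)\ge\big(\beta_k-\langle a_k,\tilde x\rangle\big)/\|a_k\|>0.$$

In both cases the lower bound is independent of $\lambda$. ∎

These lemmas give the main theorem.

**Theorem 1.** *For any pattern $\Pi$, the following are equivalent:*

*(a) $S_P$ and $S_D$ are nonempty and firmly described.*

*(b) For each $\eta>0$, every sufficiently small admissible perturbation leaves (P′) and (D′) solvable, with all pairs of solutions within distance $\eta$ of $S_P\times S_D$.*

*(c) The pair is stable for the admissible perturbations. That is, all sufficiently small ones preserve solvability, and (1) holds with a fixed constant $\gamma$.*

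*If the data are rational, and rational generators of the cones $P_j$, $Q_i$, $P^*$, $Q^*$ are included in the input, these conditions can be decided in polynomial time.*

*Proof.* Assume (a), and apply Lemma 2 to both problems, with common constants. By part (i), (P′) and (D′) are both feasible. They are therefore solvable, with a common value $v'$. Part (iii), for the two problems, gives $|v'-v|\le\theta\varepsilon'$. Part (ii) with $\delta=\theta\varepsilon'$ then bounds both $d(x',S_P)$ and $d(u',S_D)$ by $\theta(1+\theta)\varepsilon'$. This proves (c).

Clearly (c) implies (b). If (b) holds, the zero perturbation shows that $S_P$ and $S_D$ are nonempty. Lemma 3, applied to each problem, then gives (a).

To test (a), first solve (P) to obtain $v$. The $k$th inequality fails to be firm exactly when one of the systems

$$y\in R_P,\qquad\langle a_k,y\rangle=0,\qquad\pm\langle e,y\rangle\ge1$$

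is feasible, where $e$ runs over the coordinate vectors in the blocks of $J_k$. After finding the firm inequalities, minimize each $\langle a_k,x\rangle$ subject to them and compare the result with $\beta_k$. Do the same for (D). This requires polynomially many linear programs of polynomial size, each solvable in polynomial time [13, Chapter 13]. ∎

If all costs are uncertain, (2c) is firm exactly when $R_P=\{0\}$, and every other inequality is then firm as well. The same holds for the dual if all of $b$ is uncertain. For the full pattern, (a) is thus Robinson's boundedness condition, and the first paragraph of the proof of Lemma 3 recovers its necessity for solvability. For general patterns, the equivalence of (b) and (c) shows that there is no intermediate rate of convergence. Either the Lipschitz estimate holds, or arbitrarily small perturbations cause unsolvability or an error of fixed size.

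We know of no earlier necessary and sufficient condition for stability under a general pattern. Renegar [11] made Robinson's theory quantitative in terms of distances to infeasibility, but one of those distances vanishes when a solution set is unbounded. Peña [10] and Lewis [7] studied structured versions of such distances, and the block model used here is of the kind they considered. Their results measure the structured perturbation needed to make a well-posed conic system ill-posed, whereas the new cases of Theorem 1 are already ill-posed.

Closer in purpose are Wets [14], on continuity of the optimal value and of related multifunctions, and Daniilidis, Goberna, López and Lucchetti [3], on continuity properties when only the left-hand side coefficients vary. Hladík [4] studies worst-case derivatives of the optimal value under prescribed patterns. Camacho, Cánovas, Gfrerer and Parra [2] determine the upper Lipschitz modulus of a feasible set when all coefficients vary. They show that, apart from special cases, it is infinite if the set is unbounded.

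For the full pattern, persistent solvability, primal stability and dual stability coincide. For other patterns they need not. Take the zero objective and the constraints $x_1-\alpha x_2\ge0$, $x\ge0$, with $\alpha=1$ the only uncertain entry. Every perturbed problem is solvable, with value zero and unique dual solution zero. But for $\alpha<1$ there are primal solutions arbitrarily far from $S_P$. It is therefore natural to ask when the primal solution set is stable on its own.

The answer involves a successive elimination of variables, in the spirit of the facial reduction of Borwein and Wolkowicz [1]. For $N\subset\{1,\dots,s\}$, let $(\mathrm P_N)$ be (P) with $P_j$ replaced by $\{0\}$ for $j\in N$. Let $(\mathrm D_N)$ be its dual, and put

$$W(N)=\{w\in Q:\ -(A^Tw)_j\in P_j^*\ \text{for }j\notin N,\ \ \langle w,b\rangle\ge0\}.$$

Start with $N_0=\emptyset$. Obtain $N_{l+1}$ from $N_l$ by adjoining each $j\ge1$ for which there are $i\ge1$ and $w\in W(N_l)$ with $(i,j)\in\Pi$ and $w_i\ne0$. After at most $s$ steps the sequence reaches a fixed set $N_*$.

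**Theorem 2.** *Suppose that (P) is solvable. For any pattern $\Pi$, the following are equivalent:*

*(a) $S_P$ is firmly described; some $x\in S_P$ has $x_j=0$ for all $j\in N_*$; and $w_i=0$ whenever $w\in W(N_*)$ and $(i,0)\in\Pi$.*

*(b) For each $\eta>0$, every sufficiently small admissible perturbation leaves (P′) solvable, with all its solutions within distance $\eta$ of $S_P$.*

*(c) For some $\gamma$, every sufficiently small admissible perturbation leaves (P′) solvable, with $d(x',S_P)\le\gamma\varepsilon'$ for all its solutions $x'$.*

*Proof.* Assume (a). Then $(\mathrm P_{N_*})$ is solvable with value $v$, and the solution set of its dual has recession cone $W(N_*)$. By the definition of $N_*$ and the last condition in (a), all the inequalities describing that dual solution set are firm.

Apply Lemma 2 to $(\mathrm D_{N_*})$. For small admissible perturbations, it shows that $(\mathrm P'_{N_*})$ is feasible and that all feasible points of $(\mathrm D'_{N_*})$ have value at most $v+\theta\varepsilon'$. Lemma 2(i), applied to (P), shows that (D′) is feasible, and hence so is $(\mathrm D'_{N_*})$.

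By duality, $(\mathrm P'_{N_*})$ has value at most $v+\theta\varepsilon'$. Its feasible points are feasible for (P′), so (P′) is solvable with value at most $v+\theta\varepsilon'$. Lemma 2(ii) now gives (c), which implies (b).

Assume (b). By Lemma 3, $S_P$ is firmly described. Suppose that one of the other two conditions in (a) fails. We claim that there are $L\ge0$, $\eta>0$ and admissible right-hand sides $b'$ arbitrarily close to $b$, each having a feasible point $u$ of $(\mathrm D_{N_L})$ such that

$$\langle u,b'\rangle\ge v+\eta,\qquad\langle w,b'\rangle\ge0\ \ \text{for all }w\in W(N_l),\ l<L.\tag{4}$$

If no point of $S_P$ vanishes on $N_*$, then $(\mathrm P_{N_*})$ is infeasible or has value greater than $v$. Its dual is feasible, so the duality theorem gives (4) with $b'=b$ and $N_L=N_*$.

If the last condition in (a) fails, let $L$ be the first index for which some $\bar w\in W(N_L)$ has $\bar w_i\ne0$ with $(i,0)\in\Pi$. Replace $b_i$ by $b_i+t\bar w_i$, where $t>0$. Then $\langle\bar w,b'\rangle>0$, while $\langle w,b'\rangle=\langle w,b\rangle\ge0$ on the earlier cones $W(N_l)$. Adding a large multiple of $\bar w$ to a point of $S_D$ gives (4) with $\eta=1$. This proves the claim.

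Fix such $b'$ and $u$. For $l<L$, choose $w^l\in W(N_l)$ nonzero in every block that does not vanish identically on that cone. Put

$$u^\lambda=u+\sum_{l=0}^{L-1}\lambda^{L-l}w^l.$$

Then $u^\lambda\in Q$ and $\langle u^\lambda,b'\rangle\ge v+\eta$. Moreover, $(c-A^Tu^\lambda)_j\in P_j^*$ for $j\notin N_L$.

Now let $j\in N_{l+1}\setminus N_l$ with $l<L$. Since $j$ lies in none of $N_0,\dots,N_l$, the terms involving $w^0,\dots,w^l$ contribute an element of $P_j^*$ to $(c-A^Tu^\lambda)_j$. Hence

$$(c-A^Tu^\lambda)_j=p+e,\qquad p\in P_j^*,\quad\|e\|=O(\lambda^{L-l-1}).$$

There is an $i\ge1$ with $(i,j)\in\Pi$ and $w^l_i\ne0$. The polynomial $\lambda\mapsto u_i^\lambda$ then has degree at least $L-l$. Adding $u_i^\lambda e^T/\|u_i^\lambda\|^2$ to $A_{ij}$ cancels $e$, and this change has size $O(1/\lambda)$. The changes for different $j$ lie in different column blocks and do not interfere.

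We obtain arbitrarily small admissible perturbations, with $c'=c$, for which (D′) has a feasible point of value at least $v+\eta$. By weak duality, every feasible point of (P′) satisfies $\langle c,x'\rangle\ge v+\eta$. Since $\langle c,x\rangle=v$ on $S_P$, this contradicts (b). ∎

The necessity proofs used the freedom to change the uncertain blocks independently. If the changes are linked, condition (a) of Theorem 1 remains sufficient when applied to any pattern that contains them. However, unless $\mathsf P=\mathsf{NP}$, no exact criterion for linked changes can be tested in polynomial time.

**Theorem 3.** *Given rational data and a rational basis for a linear space of perturbations of $A$, deciding stability for that space is coNP-hard. This is so even if $b=0$, $c=0$, $P=\mathbb R^n$ and $Q=\mathbb R^m$.*

*Proof.* Given integers $\nu_1,\dots,\nu_M$, it is NP-complete to decide whether $\sum\sigma_i\nu_i=0$ for some signs $\sigma_i=\pm1$ (the partition problem [6]). With free variables $z,y_0,\dots,y_M$ and zero objective, consider

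$$z-t_0y_0=0,\qquad\Big(\sum_{i=1}^M\nu_it_i\Big)y_0=0,$$

$$t_0y_i-t_iy_0=0,\qquad t_iy_i-t_0y_0=0\qquad(1\le i\le M).$$

The nominal matrix is given by $t=0$, and the perturbation depends linearly on $t$. The set $S_P$ is defined by $z=0$, and $S_D$ by the vanishing of the multiplier of the first equation. Every perturbed pair is solvable. Its dual solutions lie in $S_D$, because the column of $z$ is unchanged.

A solution with $z\ne0$ has $t_0y_0\ne0$. The equations then force $t_i=\pm t_0$ and $\sum\nu_it_i=0$. So if no partition exists, all perturbed solutions lie in $S_P\times S_D$, and the pair is stable.

If signs $\sigma_i$ give a partition, take $t_0\ne0$ arbitrarily small, $t_i=\sigma_it_0$ and $y_i=\sigma_iy_0$. Then $z=t_0y_0$ can be arbitrarily large, and the pair is not stable. ∎

## 2. Relative Errors and an Activity-Analysis Model

Small relative errors, such as those of floating-point input, may affect the nonzero entries of the data but leave the zeros intact. For this pattern the criterion takes a particularly simple form.

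**Corollary.** *Let each $P_j$ and $Q_i$ be $\mathbb R$, $\mathbb R_+$ or $\mathbb R_-$, and let $\Pi$ consist of the positions of the nonzero entries of $A$, $b$ and $c$. A solvable pair is stable if and only if each of $R_P$ and $R_D$ is a Cartesian product of cones in $\mathbb R$.*

*Proof.* Take signed coordinate vectors as generators. For the inequalities (2b) and (2c), $J_k$ is then the support of $a_k$. The cone $R_P$ is a product exactly when $y\in R_P$ implies $y_je_j\in R_P$ for each $j$, where $e_j$ is the $j$th coordinate vector.

Suppose it is a product. For $y\in R_P$, every term of $\langle a_k,y\rangle=\sum_ja_{kj}y_j$ is nonnegative. If the sum is zero, then $y_j=0$ whenever $a_{kj}\ne0$. Thus all inequalities are firm.

Conversely, let $S_P$ be firmly described, so that the homogeneous forms of the firm inequalities define $R_P$. Suppose $y\in R_P$ but $y_je_j\notin R_P$. Let $\bar y$ be the last point of $R_P$ on the segment from $y$ to $y_je_j$. Some firm inequality satisfies $\langle a_k,\bar y\rangle=0$ and $a_{kj}y_j<0$. It is not of type (2a), since $y_je_j\in P$, and so $j\in J_k$. But $\bar y_j=y_j\ne0$, which contradicts firmness.

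The same argument applies to $R_D$, and Theorem 1 completes the proof. ∎

Consider the activity-analysis model of [12], in which $P=\mathbb R^n_+$ and $Q=\mathbb R^m_+$. The columns of $A$ are activities with unit costs $c$, the vector $b$ lists the required outputs, and the dual variables are prices. By the corollary, a solvable model is stable under relative errors exactly when both of the following hold:

- Every activity whose level is unbounded on $S_P$ costs nothing and consumes nothing: $c_j=0$ and $A_{ij}\ge0$ for all $i$.
- Every good whose price is unbounded on $S_D$ has zero requirement and is produced by no activity: $b_i=0$ and $A_{ij}\le0$ for all $j$.

Such activities and goods can be recognized from the signs of the data. Any other source of unboundedness causes instability.

For instance, suppose that one costless activity converts a unit of one good into a unit of another, and a second costless activity reverses the conversion. Their levels are unbounded on $S_P$, so the model is unstable under relative errors. Suppose, however, that these are the only unbounded levels, that the prices are bounded, and that the two columns and their costs are known exactly. Then every inequality is firm, and Theorem 1 gives stability under small errors in all the other data.

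For a problem in standard form, with $P=\mathbb R^n_+$ and $Q=\mathbb R^m$, the corollary strengthens the necessity part of Robinson's theorem. Assume that there is no zero column with zero cost. Assume also that there is no equation with zero right-hand side whose coefficients are all nonnegative or all nonpositive. Then neither recession cone contains a signed coordinate vector. Stability under relative errors alone therefore already forces both solution sets to be bounded.

## 3. Conclusion

For any pattern of independently uncertain data, stability of a linear program is decided by a test on the inequalities that describe its solution sets. Boundedness of those sets is the form the test takes when all of $b$ and $c$ are uncertain.

This also refines Robinson's warning against splitting an equation into two inequalities, or a free variable into two signed ones. Applied to a problem with bounded solution sets, these transformations create unbounded multipliers or variables only in the duplicated rows or columns. If the data in those rows and columns are exact, all inequalities are firm and the problem remains stable. If they are independently uncertain, Theorem 1 decides the matter.

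We have not determined the best constant in (1), and we have not treated nonpolyhedral cones. For linked perturbations we have only the sufficient condition noted above and the hardness result of Theorem 3.

## References

1. J. M. Borwein and H. Wolkowicz, "Facial Reduction for a Cone-Convex Programming Problem," *J. Austral. Math. Soc. Ser. A* **30**, 369–380 (1981).
2. J. Camacho, M. J. Cánovas, H. Gfrerer and J. Parra, "Lipschitz Upper Semicontinuity of Linear Inequality Systems under Full Perturbations," arXiv:2505.02575 (2025).
3. A. Daniilidis, M. A. Goberna, M. A. López and R. Lucchetti, "Stability in Linear Optimization under Perturbations of the Left-Hand Side Coefficients," *Set-Valued Var. Anal.* **23**, 737–758 (2015).
4. M. Hladík, "Linear Programming Sensitivity Measured by the Optimal Value Worst-Case Analysis," arXiv:2307.06733 (2023).
5. A. J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards* **49**, 263–265 (1952).
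6. R. M. Karp, "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*, pp. 85–103, Plenum, New York, 1972.
7. A. S. Lewis, "The Structured Distance to Ill-Posedness for Conic Systems," *Math. Oper. Res.* **29**, 776–785 (2004).
8. W. Oettli and W. Prager, "Compatibility of Approximate Solution of Linear Equations with Given Error Bounds for Coefficients and Right-Hand Sides," *Numer. Math.* **6**, 405–409 (1964).
9. F. Ordóñez and R. M. Freund, "Computational Experience and the Explanatory Value of Condition Measures for Linear Optimization," *SIAM J. Optim.* **14**, 307–333 (2003).
10. J. Peña, "A Characterization of the Distance to Infeasibility under Block-Structured Perturbations," *Linear Algebra Appl.* **370**, 193–216 (2003).
11. J. Renegar, "Some Perturbation Theory for Linear Programming," *Math. Programming* **65**, 73–91 (1994).
12. S. M. Robinson, "A Characterization of Stability in Linear Programming," *Operations Res.* **25**, 435–447 (1977).
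13. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
14. R. J.-B. Wets, "On the Continuity of the Value of a Linear Program and of Related Polyhedral-Valued Multifunctions," *Math. Programming Study* **24**, 14–29 (1985).
15. A. C. Williams, "Marginal Values in Linear Programming," *J. Soc. Indust. Appl. Math.* **11**, 82–94 (1963).
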